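# An Exponential Advantage for Collaborative Discrete-Continuous Black-Box Prompt Learning with Convex Low-Dimensional Losses

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Collaborative black-box prompt learning tunes discrete tokens together with a low-dimensional continuous prompt. Its existing analysis concerns stationary points and does not show that the combination can do anything that its parts cannot. We prove that it can, for convex Lipschitz losses that depend on the prompt embedding only through $d$ unknown linear features, all controlled by the continuous prompt. Consider $n$ positions and $K\ge n$ tokens, and normalize the token features and the Lipschitz constant to one. Token-only search needs $\Omega((K/n)^d)$ queries in the worst case to get a gap below $\lfloor n/d\rfloor$, and the exponent of $K$ is tight. Now allow a continuous prompt of *arbitrarily small* radius $r\le 1$, with losses observed to precision $r/\mathrm{poly}(n,K,d)$. Then $\mathrm{poly}(n,K,d)$ queries find a pure text prompt within $O(d^2\log^4(nKd))$ of the *global* optimum. This bound is on queries, not computation. With radius $\sqrt d+2$ and inverse-polynomial precision, a polynomial-time algorithm attains the best possible gap to the convex relaxation, $\sqrt d+\epsilon$, using $\tilde O(nKd^{5.5})$ queries.

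## 1 INTRODUCTION

A language model offered as a service can be adapted only through its inputs, and every trial costs a query. Continuous methods such as Black-Box Tuning (BBT) (Sun et al., 2022) fix a random text prompt and perturb its embedding inside a random subspace. They rely on the loss having low intrinsic dimension (Li et al., 2018). Discrete methods search over the tokens themselves (Deng et al., 2022; Diao et al., 2022).

Zhang et al. (2025) combine the two in ZO-PoG, which alternates policy gradient steps on the tokens with zeroth-order steps on the continuous prompt. In their ablations, removing either component hurts. Their theorem does not explain this, since it bounds gradient norms and makes no comparison with methods that use one component.

Under the premise of BBT, it is not even clear why collaboration should help. If the continuous prompt is unrestricted, it reaches the optimum from any initial tokens. If it is confined to a small ball, it hardly changes the loss. This raises the question we study: *can collaboration efficiently find prompts that no efficient method finds with either component alone?*

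The answer is yes for convex losses of low intrinsic dimension. A continuous prompt that is too small to improve the loss can still be used to measure what the tokens do. This is not a matter of estimating one gradient. The gradient in the continuous prompt says which direction is good, but it does not say which tokens point that way. Replacing a token is a large step, and the resulting change in loss mixes slope with curvature. We separate the two by learning edits in which several tokens cancel one another.

Our contributions, all for the model of Section 3.1, are as follows.

- **Global optimization with an arbitrarily small continuous prompt.** Given sufficiently precise loss values, polynomially many queries find a text prompt whose gap is polynomial in $d$ and only polylogarithmic in the prompt length (Theorem 1).
- **An optimal gap at larger radius.** With radius $\sqrt d+2$, polynomial time and a number of queries nearly linear in $nK$ suffice to come within $\epsilon$ of the best soft prompt in the convex hull of the text prompts (Theorem 2).
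- **The cost of using tokens alone.** Token-only search has worst-case exponent exactly $d$ in the vocabulary size. A superpolynomial lower bound also holds for smooth losses (Theorem 3).

## 2 RELATED WORK

**Black-Box Prompt Learning.** Random subspaces are known to preserve the optimum of a continuous function of low effective dimension (Wang et al., 2016). That argument does not apply to tokens. Cai et al. (2026) estimate an intrinsic dimension of a few hundred for prompt losses, which does not grow proportionally with prompt length. They also find that a fixed random subspace captures it imperfectly, so our assumptions should be read as an idealization.

**Low-Dimensional Convex Functions of Discrete Variables.** The Shapley–Folkman lemma (Starr, 1969) implies that a good discrete solution exists. Algorithms built on it, such as that of Udell & Boyd (2016), are given the summands. The closest work to ours is that of Hunkenschröder et al. (2023) and Dadush et al. (2023). They minimize $g(Wx)$ exactly over integer points for an unknown matrix $W$ with bounded integer entries, in time exponential in the number of rows. Their oracle accepts fractional points and returns the gradient in $x$. Our matrix is real, the tokens in every query must be discrete, and no gradient is returned. Without low-dimensional structure, mixed-integer convex optimization needs exponentially many queries in the number of integer variables (Basu et al., 2023).

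**Tools.** We use the optimizer for approximately convex functions of Belloni et al. (2015) and the subgradient estimate of Lee et al. (2018). The principle of either cutting a set of hypotheses or certifying a prediction comes from contextual search (Cohen et al., 2020). Proposition 1 adapts the greedy covering arguments of additive combinatorics (Tao & Vu, 2006). In Theorem 2, restarting when a new gradient direction appears follows Hunkenschröder et al. (2023).

## 3 METHODOLOGY

Section 3.1 defines the problem. Sections 3.2 and 3.3 describe the continuous and discrete components, and Section 3.4 combines them.

**Notations.** The vocabulary $\mathcal V$ has size $K\ge2$, and $N=nK$. We identify a prompt $T=[t_1,\dots,t_n]$ with the vector $\sum_i\mathbf e_{it_i}\in\{0,1\}^N$, where the $\mathbf e_{iv}$ are the standard basis vectors. The convex hull of all prompts is a product of simplices, denoted $\mathcal X$. The prompt $T^{i\to v}$ is $T$ with its $i$-th token replaced by $v$. Norms are Euclidean unless marked, and matrix inner products are entrywise. The notation $\tilde O$ hides polylogarithmic factors, and $C$ denotes absolute constants.

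### 3.1 PROBLEM FORMULATION

Token $v$ at position $i$ has an unknown feature vector $\mathbf a_i(v)\in\mathbb R^d$. These vectors are the columns of a matrix $\mathbf M\in\mathbb R^{d\times N}$. For an unknown convex function $g$, the loss is

$$\mathcal L(T,\mathbf z)=g\Big(\sum_{i=1}^n\mathbf a_i(t_i)+\mathbf z\Big)=g(\mathbf MT+\mathbf z).\tag{1}$$

A query is a pair $(T,\mathbf z)$ with $\|\mathbf z\|\le r$, and it returns an approximation $\hat{\mathcal L}(T,\mathbf z)$ of the loss. Token-only access means $r=0$. We compete with

$$\mathcal L^*=\min_{\mathbf x\in\mathcal X}g(\mathbf M\mathbf x),$$

which is at most the loss of every text prompt.

Equation (1) is the objective of ZO-PoG when the loss is convex and has low intrinsic dimension. Suppose that the loss at the embedding $\mathbf e(T)+\mathbf A\mathbf z$ is $g_0(\mathbf W(\mathbf e(T)+\mathbf A\mathbf z))$. Here $\mathbf W$ has $k\le d$ orthonormal rows, and $\mathbf A$ has independent $\mathcal N(0,1/d)$ entries. Since $\mathbf e(T)$ concatenates token embeddings, $\mathbf W\mathbf e(T)=\sum_i\mathbf W_i\mathbf e(t_i)$. Almost surely $\mathbf W\mathbf A$ has full row rank, so (1) holds with

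$$g(\mathbf y)=g_0(\mathbf W\mathbf A\mathbf y),\qquad \mathbf a_i(v)=(\mathbf W\mathbf A)^{+}\mathbf W_i\mathbf e(v).$$

If $d\ge16k$, the singular values of $\mathbf W\mathbf A$ lie in $[1/2,3/2]$ with probability at least $1-2e^{-d/32}$ (Davidson & Szarek, 2001). The change of coordinates then affects only constants.

### 3.2 CONTINUOUS PROMPTS AS PROBES

Finite differences in $\mathbf z$ give an approximate subgradient $\boldsymbol\theta$ of $g$ at $\mathbf MT$. We call this procedure Probe (Lemma 1).

Two probes give linear information about $\mathbf M$. Let $\boldsymbol\theta,\boldsymbol\theta'$ be the outputs at $T,T'$, and let $\boldsymbol\rho=T'-T$. Define

$$\boldsymbol\Phi_1=(\boldsymbol\theta'-\boldsymbol\theta)\boldsymbol\rho^\top,\qquad
\boldsymbol\Phi_2=\begin{cases}\boldsymbol\theta'\boldsymbol\rho^\top&\text{if }\hat{\mathcal L}(T',0)\ge\hat{\mathcal L}(T,0),\\-\boldsymbol\theta\boldsymbol\rho^\top&\text{otherwise.}\end{cases}\tag{2}$$

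By convexity, $\langle\boldsymbol\Phi_1,\mathbf M\rangle$ and $\langle\boldsymbol\Phi_2,\mathbf M\rangle$ are nonnegative up to the probe error. If our current estimate of $\mathbf M$ annihilates $\boldsymbol\rho$, both constraints pass through that estimate and can serve as cutting planes. We therefore need edits whose estimated effect is zero.

### 3.3 DISCRETE EDITS THAT CANCEL

We reserve a few positions as a workspace and use them to cancel token changes made elsewhere. Fix a reference token $o$. A *dictionary* for a matrix $\tilde{\mathbf M}$ consists of:

- disjoint sets of positions $B^+,B^-$, with union $B$, and a resting assignment $s$ of tokens to $B$;
- for every $i\notin B$ and $v\in\mathcal V$, vectors $\mathbf p^+_{iv},\mathbf p^-_{iv}\in\mathbb R^N$, where $\mathbf p^\pm_{iv}$ changes the tokens on $B^\pm$ from $s$ to some assignment.

These must satisfy

$$\tilde{\mathbf M}(\mathbf e_{iv}-\mathbf e_{io}+\mathbf p^+_{iv})=0,\qquad\tilde{\mathbf M}(\mathbf e_{io}-\mathbf e_{iv}+\mathbf p^-_{iv})=0.\tag{3}$$

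Let $\mathcal X_B$ be the face of $\mathcal X$ that agrees with $s$ on $B$. For a prompt $T\in\mathcal X_B$, put

$$T^{(i,v)}=T+(\mathbf e_{io}-\mathbf e_{it_i}+\mathbf p^-_{it_i})+(\mathbf e_{iv}-\mathbf e_{io}+\mathbf p^+_{iv}).\tag{4}$$

This is a valid prompt with token $v$ at position $i$, and $\tilde{\mathbf M}T^{(i,v)}=\tilde{\mathbf M}T$.

The dictionary also defines a known linear map $\mathbf P\mathbf x=\sum_{i\notin B,\,v}x_{iv}\mathbf p^+_{iv}$, which will have small rank. For $\mathbf w\in\mathbf P\mathcal X_B$, let $\mathbf x(\mathbf w)$ be the lexicographically smallest point of $\{\mathbf x\in\mathcal X_B:\mathbf P\mathbf x=\mathbf w\}$. Let $T(\mathbf w)$ take, at each position, the first token in the support of $\mathbf x(\mathbf w)$.

### 3.4 ALTERNATING BETWEEN MEASUREMENT AND SEARCH

Algorithm 1 keeps a convex set $\mathcal K$ of candidates for $\mathbf M$. In each epoch it builds a dictionary for the rounded centroid of $\mathcal K$ and searches over the low-dimensional set $\mathbf P\mathcal X_B$. It tests the dictionary at every prompt that the search visits. A failed test shrinks $\mathcal K$. If all tests pass, then $\mathbf P$ hides no useful direction at that prompt. The algorithm never needs to recover $\mathbf M$, which may be impossible where $g$ is flat.

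The parameters are

$$q=dN,\quad\eta=\frac1{23nq^2},\quad\tau=9q^2\eta,\quad\kappa=\frac{\eta}{2n\sqrt d},\quad m=d\,(1+\log_2N)\log_{3/2}\Big(1+\frac{12n}{\kappa}\Big).$$

---

**Algorithm 1** Prompt Learning by Cancellation

1. Set $\mathcal K=[-2,2]^{d\times N}$.
2. Start an epoch. Round each entry of the centroid of $\mathcal K$ to the nearest multiple of $\kappa$, obtaining $\tilde{\mathbf M}$. Build a dictionary for $\tilde{\mathbf M}$ by Proposition 1.
3. Run the optimizer of Lemma 2 on $\mathbf P\mathcal X_B$ with tolerance $\delta=2m+2$. When it asks for the value at $\mathbf w$:
   - Probe $T=T(\mathbf w)$ and every $T^{(i,v)}$ at $\mathbf z=0$ with accuracy $\eta$, reusing earlier probes from this epoch. Form the matrices (2) for each pair $(T,T^{(i,v)})$.
   - If one of them, $\boldsymbol\Phi$, has $\max_{\mathbf M'\in\mathcal K}\langle\boldsymbol\Phi,\mathbf M'\rangle>\tau$, replace $\mathcal K$ by $\{\mathbf M'\in\mathcal K:\langle\boldsymbol\Phi,\mathbf M'\rangle\ge-3\eta\}$ and go to Step 2.
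   - Otherwise $T$ *passes*. Answer $\hat{\mathcal L}(T,0)$.
4. When a run finishes, return the prompt $T(\mathbf w)$ with the smallest answer in that run.

---

## 4 CONVERGENCE ANALYSIS

We work under two assumptions.

**Assumption 1** (Convexity and Scale). *The loss has the form (1), $g$ is convex and 1-Lipschitz on $\mathbb R^d$, and $\|\mathbf a_i(v)\|\le1$ for all $i,v$.*

**Assumption 2** (Precision). *The oracle is a fixed measurable function with $|\hat{\mathcal L}-\mathcal L|\le\zeta$.*

**Remark 1.** One token changes the loss by at most 2, while two prompts can differ by $2n$. No smoothness is assumed. If the observed losses are unbiased with independent bounded noise, averaging $\tilde O(\zeta^{-2})$ of them gives precision $\zeta$ at all queried points with high probability.

The first proposition is purely combinatorial. The other two assume Assumptions 1 and 2, with $\zeta$ as in Theorem 1.

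**Proposition 1** (Small Dictionaries). *Every $\tilde{\mathbf M}$ with entries in $\kappa\mathbb Z\cap[-3,3]$ has a dictionary in which $|B^+|$, $|B^-|$ and $\operatorname{rank}\mathbf P$ are at most $m$.*

**Proposition 2** (Few Epochs). *Throughout Algorithm 1 we have $\mathbf M\in\mathcal K$. There are at most $E=1+6q\ln(4/\kappa)$ epochs.*

**Proposition 3** (Certification). *Let $h(\mathbf w)=\min\{g(\mathbf M\mathbf x):\mathbf x\in\mathcal X_B,\ \mathbf P\mathbf x=\mathbf w\}$. If $T(\mathbf w)$ passes, then $|\hat{\mathcal L}(T(\mathbf w),0)-h(\mathbf w)|\le2m+2$.*

Together they give the main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold with any $r>0$ and $\zeta\le\min\{r,1\}(Nd)^{-C}$. Algorithm 1 makes $\tilde O(N^2d^{6.5})$ queries in expectation, a bound independent of $r$. With probability at least $9/10$ it returns a text prompt $T$ with*

$$\mathcal L(T,0)\le\mathcal L^*+O\big(d^2\log^4(Nd)\big).$$

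We do not claim that Algorithm 1 runs in polynomial time, since our construction of the dictionary enumerates up to $(Nd)^{O(d)}$ sums. A larger radius removes this cost and improves the gap.

**Theorem 2.** *Let $0<\epsilon\le1$, and let Assumptions 1 and 2 hold with $r\ge\sqrt d+2$ and $\zeta\le(\epsilon/(Nd))^{C}$. There is an algorithm that, in expectation, takes polynomial time and makes $\tilde O(Nd^{5.5})$ queries. With probability at least $9/10$ it returns $(T,\mathbf z)$ with*

$$\|\mathbf z\|\le\sqrt d,\qquad\mathcal L(T,\mathbf z)\le\mathcal L^*+\epsilon,\qquad\mathcal L(T,0)\le\mathcal L^*+\sqrt d+\epsilon.$$

**Remark 2.** For $n\ge d$, the term $\sqrt d$ cannot be reduced. Let $g=\|\cdot\|$. Let the tokens at position $i\le d$ have features $\pm\mathbf e_i$, with both signs present, and let all other features vanish. Then $\mathcal L^*=0$, while $\mathcal L(T,\mathbf z)\ge\sqrt d-\|\mathbf z\|$.

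We now turn to token-only access. Here the *gap* of $T$ means $\mathcal L(T,0)-\min_{T'}\mathcal L(T',0)$.

**Theorem 3.** *Let $r=0$, $\zeta=0$ and $K\ge n\ge d$, and consider the losses that satisfy Assumption 1.*

*(a) A randomized algorithm that achieves a gap below $\lfloor n/d\rfloor$ with probability at least $1/2$ on every such loss needs at least $\frac12(K/n)^d-1$ queries.*

*(b) Let $t$ be an integer with $1\le t\le n/4$ and $d-1\ge64t^2\ln n$. Even if $g$ is promised to have a 4-Lipschitz gradient, achieving a gap below $n/(14\sqrt t)$ with probability at least $1/2$ needs at least $\frac12(K/n)^{t+1}-1$ queries.*

*(c) A deterministic algorithm achieves a gap of at most $2d+1$ with $C_{n,d}K^d$ queries, where $C_{n,d}$ depends only on $n$ and $d$.*

*Hence, for fixed $d$ and $n\ge d(2d+2)$, the token-only query complexity of gap $2d+1$ is $\Theta(K^d)$.*

**Remark 3** (The Separation). Take $K=n^2$, $d=\lfloor n^{1/4}\rfloor$ and $r\le1$. In the instances of Theorem 3(a), a typical prompt has loss 0 and the best has loss about $-n^{3/4}$. Token-only search needs $\Omega(n^d)$ queries to improve on 0 at all. Continuous tuning from a prompt of loss 0 gains at most $r$. So either component fails alone, and so does efficient token-only search followed by continuous tuning. Algorithm 1 obtains a $1-o(1)$ fraction of the possible improvement with polynomially many queries.

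**Remark 4** (Local Guarantees Are Not Enough). In those instances, with $d\ge2$, take a prompt without keywords and $\mathbf z=r\mathbf 1/\sqrt d$. Neither changing $\mathbf z$ nor changing one token improves this pair. Its loss still exceeds $\mathcal L^*$ by $n/d-r/\sqrt d$.

**Remark 5** (Convexity Cannot Simply Be Dropped). Let $d=1$, $K\ge8$ and $r\le n/4$. Give one random token at each position feature 1, give the others feature 0, and let $g(y)=-\max\{0,y-n/2\}$. The best text prompt has loss $-n/2$. A fixed query has nonzero loss with probability at most $e^{-n/32}$ by Hoeffding's inequality, so exponentially many queries are needed.

## 5 CONCLUSION

For convex Lipschitz losses whose intrinsic directions are covered by the continuous prompt, collaboration reduces the worst-case query cost of approximate global optimization from exponential to polynomial in the dimension. Given precise loss values, this holds even when the continuous prompt is too small to improve the loss appreciably and is discarded at the end. Three questions remain open: whether Theorem 1 can be achieved in polynomial time, whether its gap can be reduced to $\tilde O(\sqrt d)$, and what happens when the random subspace has fewer dimensions than the loss.

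# APPENDIX

## A QUERY COMPLEXITY ANALYSIS

### A.1 AUXILIARY LEMMAS

**Lemma 1** (Probe; after Lee et al. (2018)). *Let $0<\eta\le1$, and set*

$$R=4n+\sqrt d,\qquad\sigma=\frac{\min\{r,\eta\}}{4\sqrt d},\qquad\beta=\frac{\eta}{14dR}.$$

*Suppose $\zeta\le\beta^2\sigma/2$, and let $\mathbf y_0=\mathbf MT+\mathbf z_0$. With $O(d)$ expected queries $(T,\mathbf z)$, all with $\|\mathbf z-\mathbf z_0\|\le\min\{r,\eta\}/2$, one finds a vector $\boldsymbol\theta$ that always satisfies $\|\boldsymbol\theta\|\le1$ and*

$$g(\mathbf y)\ge g(\mathbf y_0)+\langle\boldsymbol\theta,\mathbf y-\mathbf y_0\rangle-\eta\qquad\text{whenever }\|\mathbf y-\mathbf y_0\|\le R.\tag{5}$$

*Proof.* Draw $\mathbf y_1$ uniformly from $\mathbf y_0+[-\sigma,\sigma]^d$. Put $\mu=\beta\sigma$ and

$$D_l^\pm(\mathbf y_1)=\pm\frac{g(\mathbf y_1\pm\mu\mathbf e_l)-g(\mathbf y_1)}{\mu}.$$

Any subgradient $\boldsymbol\xi$ at $\mathbf y_1$ satisfies $D_l^-\le\xi_l\le D_l^+$.

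We have $D_l^-(\mathbf y_1)=D_l^+(\mathbf y_1-\mu\mathbf e_l)$ and $|D_l^+|\le1$. So the integral of $D_l^+-D_l^-$ over the $l$-th coordinate telescopes to at most $2\mu$, and $\mathbb E[D_l^+-D_l^-]\le\beta$.

The measured differences $\hat D_l^\pm$ have error at most $2\zeta/\mu\le\beta$. Redraw $\mathbf y_1$ until $\sum_l(\hat D_l^+-\hat D_l^-)\le4d\beta$. By Markov's inequality, each draw succeeds with probability at least $1/2$. On success, $\sum_l(D_l^+-D_l^-)\le6d\beta$, so $\|\hat D^+-\boldsymbol\xi\|\le7d\beta$.

Let $\boldsymbol\theta$ be the projection of $\hat D^+$ onto the unit ball. That ball contains $\boldsymbol\xi$, so $\|\boldsymbol\theta-\boldsymbol\xi\|\le7d\beta$. Therefore

$$g(\mathbf y)\ge g(\mathbf y_1)+\langle\boldsymbol\xi,\mathbf y-\mathbf y_1\rangle\ge g(\mathbf y_0)+\langle\boldsymbol\theta,\mathbf y-\mathbf y_0\rangle-2\sigma\sqrt d-7d\beta R,$$

and each of the last two terms is at most $\eta/2$ in size. □

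**Lemma 2** (Corollary 1 in Belloni et al. (2015)). *Let $Q$ be a known compact convex set of dimension at most $m$. Let $h$ be convex on $Q$ with oscillation at most $\Lambda$, and let $|F-h|\le\delta\le\Lambda$ on $Q$. A randomized algorithm evaluates $F$ at $m^{4.5}\,\mathrm{polylog}(2m\Lambda/\delta)\log(2/\gamma)$ points. With probability at least $1-\gamma$, one of them satisfies $h\le\min_Qh+Cm\delta$. If $Q$ is a ball, the running time is polynomial.*

The cited bound is in expectation. Markov's inequality and repetition give the form above. The cited result also normalizes $Q$ by rounding, and its logarithms involve a Lipschitz constant. Since $Q$ is known, it can be put in isotropic position within its affine hull without queries. Shrinking it about its centroid by the factor $1-\delta/(2\Lambda)$ then raises the minimum by at most $\delta$ and makes $h$ Lipschitz with constant $O(\Lambda^2/\delta)$.

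**Lemma 3** (Grünbaum (1960); Minkowski–Radon inequality). *Let $\mathcal K\subset\mathbb R^q$ be a convex body with centroid $0$, and let $\ell$ be linear. Then $\mathrm{vol}(\mathcal K\cap\{\ell\le0\})\ge\mathrm{vol}(\mathcal K)/e$ and $\max_{\mathcal K}\ell\le q\max_{\mathcal K}(-\ell)$.*

**Lemma 4** (Shapley–Folkman Rounding). *(a) Let $\mathcal F$ be a face of $\mathcal X$ and $\mathbf P$ a linear map. At a vertex of $\{\mathbf x\in\mathcal F:\mathbf P\mathbf x=\mathbf w\}$, at most $\operatorname{rank}\mathbf P$ positions are fractional.*

*(b) Suppose $\hat{\mathbf M}\in\mathbb R^{d\times N}$ has columns of norm at most 1, and let $\mathbf x\in\mathcal X$. A prompt $T$ with $\|\hat{\mathbf M}(\mathbf x-T)\|\le\sqrt d$ can be found in polynomial time.*

*Proof.* (a) At each fractional position $i$, choose supported tokens $v\ne v'$ and form $\mathbf e_{iv}-\mathbf e_{iv'}$. If there are more than $\operatorname{rank}\mathbf P$ such vectors, a nonzero combination lies in $\ker\mathbf P$. The point can move both ways along it, so it is not a vertex.

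(b) Move to a vertex with the same image under $\hat{\mathbf M}$, and sample its at most $d$ fractional positions independently. Each contributes variance at most 1, so $\mathbb E\|\hat{\mathbf M}(\mathbf x-T)\|^2\le d$. The method of conditional expectations finds $T$. □

### A.2 PROOF OF PROPOSITION 1

Write $\mathbf u_{iv}=\tilde{\mathbf M}(\mathbf e_{iv}-\mathbf e_{io})$. We build $B^+$ as a union of blocks. Initially every pair $(i,v)$ is *pending*. A pair stops being pending when it receives its vector $\mathbf p^+_{iv}$ or when its position is reserved.

**Building a block.** Start with $\mathcal S=\{0\}$. While some pending pair satisfies

$$|\mathcal S\cup(\mathcal S+\mathbf u_{iv})|>\tfrac32|\mathcal S|,$$

reserve position $i$ for this block, allow it the two tokens $o$ and $v$, and replace $\mathcal S$ by that union.

Thus $\mathcal S$ is the set of effects of the allowed assignments of the block, measured from the all-$o$ assignment. It lies in $\kappa\mathbb Z^d\cap[-6n,6n]^d$. The block therefore has at most $d\log_{3/2}(1+12n/\kappa)$ positions.

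**Choosing its resting assignment.** When the block is complete, every pending pair satisfies $|\mathcal S\cap(\mathcal S+\mathbf u_{iv})|\ge|\mathcal S|/2$. So for each pending pair, at least half of the points $\mathbf y\in\mathcal S$ have $\mathbf y-\mathbf u_{iv}\in\mathcal S$. By averaging, a single $\mathbf y$ has this property for at least half of the pending pairs.

Let the resting assignment of the block have effect $\mathbf y$. For each of those pairs, let $\mathbf p^+_{iv}$ switch the block to an allowed assignment with effect $\mathbf y-\mathbf u_{iv}$. This gives the first identity in (3).

**Counting.** Each block at least halves the number of pending pairs. So there are at most $1+\log_2N$ blocks, and $|B^+|\le m$. Each reserved position uses only two tokens, so the vectors $\mathbf p^+_{iv}$ span at most $|B^+|$ dimensions.

To obtain $B^-$, repeat the construction on the positions outside $B^+$, with $\mathbf y+\mathbf u_{iv}$ in place of $\mathbf y-\mathbf u_{iv}$. This works because $|\mathcal S\cap(\mathcal S-\mathbf u)|=|\mathcal S\cap(\mathcal S+\mathbf u)|$. □

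### A.3 PROOF OF PROPOSITION 2

The bound on $\zeta$ in Theorem 1 implies the one in Lemma 1, and it also gives $2\zeta\le\eta$.

**The constraints are valid.** For a tested pair $T,T'$, put $\alpha=\langle\boldsymbol\theta,\mathbf M\boldsymbol\rho\rangle$ and $\alpha'=\langle\boldsymbol\theta',\mathbf M\boldsymbol\rho\rangle$. Applying (5) at both prompts gives

$$\alpha-\eta\le\mathcal L(T',0)-\mathcal L(T,0)\le\alpha'+\eta.$$

Hence $\alpha'-\alpha\ge-2\eta$. In the first case of (2), the middle term is at least $-\eta$, so $\alpha'\ge-2\eta$. In the second case it is at most $\eta$, so $-\alpha\ge-2\eta$. Thus

$$\langle\boldsymbol\Phi_j,\mathbf M\rangle\ge-2\eta,\qquad j=1,2.\tag{6}$$

Each $\boldsymbol\Phi_j$ has the form $\mathbf b\boldsymbol\rho^\top$ with $\|\mathbf b\|\le2$ and $\|\boldsymbol\rho\|_1\le2n$. So for every matrix $\mathbf H$ with entries in $[-\kappa/2,\kappa/2]$,

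$$|\langle\boldsymbol\Phi_j,\mathbf H\rangle|\le2n\kappa\sqrt d=\eta.\tag{7}$$

By (6) and (7), no cut removes a point of the cube $\mathbf M+[-\kappa/2,\kappa/2]^{d\times N}$. Hence $\mathbf M\in\mathcal K$ and $\mathrm{vol}(\mathcal K)\ge\kappa^q$ at all times.

**Each cut removes a constant fraction.** Suppose that $\boldsymbol\Phi$ causes a cut. Let $\hat{\mathbf M}$ be the centroid of $\mathcal K$, and let $\ell(\mathbf M')=\langle\boldsymbol\Phi,\mathbf M'-\hat{\mathbf M}\rangle$. Since $\tilde{\mathbf M}\boldsymbol\rho=0$, inequality (7) gives $|\langle\boldsymbol\Phi,\hat{\mathbf M}\rangle|\le\eta$. This has two consequences: the cut removes every point with $\ell<-4\eta$, and

$$\max_{\mathcal K}\ell>\tau-\eta\ge8q^2\eta.$$

By Lemma 3, some $\mathbf M_0\in\mathcal K$ has $\ell(\mathbf M_0)<-8q\eta$. The set

$$\frac1{2q}\mathbf M_0+\Big(1-\frac1{2q}\Big)\big(\mathcal K\cap\{\ell\le0\}\big)$$

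lies in $\mathcal K$ and satisfies $\ell<-4\eta$, so it is removed. Its volume is at least $(1-\frac1{2q})^q\,\mathrm{vol}(\mathcal K)/e\ge\mathrm{vol}(\mathcal K)/6$.

The initial volume is $4^q$, so there are at most $6q\ln(4/\kappa)$ cuts. □

### A.4 PROOF OF PROPOSITION 3

Suppose that $T=T(\mathbf w)$ passes, and let $\boldsymbol\theta$ be its probe. Since $\mathbf M\in\mathcal K$, the test and (6) give $\langle\boldsymbol\Phi_j,\mathbf M\rangle\in[-2\eta,\tau]$ for every tested pair.

In the notation of Section A.3, either $-\alpha$ lies in this interval, or both $\alpha'$ and $\alpha'-\alpha$ do. In either case $|\alpha|\le\tau+2\eta$. That is,

$$|\langle\boldsymbol\theta,\mathbf M(T^{(i,v)}-T)\rangle|\le11q^2\eta\qquad\text{for all }i\notin B,\ v\in\mathcal V.\tag{8}$$

Let $\mathbf x=\mathbf x(\mathbf w)$, and take any $\mathbf x'\in\mathcal X_B$ with $\mathbf P\mathbf x'=\mathbf w$. The vector $\mathbf c=\mathbf x'-\mathbf x$ vanishes on $B$. It also satisfies $\mathbf P\mathbf c=0$ and $\sum_vc_{iv}=0$ for every $i$. In the following sum, the terms of (4) that do not depend on $v$ therefore cancel:

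$$\sum_{i\notin B,\,v}c_{iv}\,(T^{(i,v)}-T)=\mathbf c+\mathbf P\mathbf c=\mathbf c.$$

Since $\|\mathbf c\|_1\le2n$, inequality (8) gives $|\langle\boldsymbol\theta,\mathbf M\mathbf c\rangle|\le22nq^2\eta$.

The point $\mathbf x$ is a vertex of its fiber. By Lemma 4(a), it differs from $T$ in at most $m$ positions, so $\|\mathbf M(\mathbf x-T)\|\le2m$. Now (5) yields

$$g(\mathbf M\mathbf x')\ge\mathcal L(T,0)+\langle\boldsymbol\theta,\mathbf M(\mathbf x-T)\rangle+\langle\boldsymbol\theta,\mathbf M\mathbf c\rangle-\eta\ge\mathcal L(T,0)-2m-1.$$

Minimizing over $\mathbf x'$ gives the same lower bound for $h(\mathbf w)$. Conversely, $h(\mathbf w)\le g(\mathbf M\mathbf x)\le\mathcal L(T,0)+2m$. The claim follows because $\zeta\le1$. □

### A.5 PROOF OF THEOREM 1

Fix an epoch and condition on the past. Each prompt is probed at most once in the epoch, so we may regard the probes of all prompts as drawn at its start. Condition on these as well. Whether a prompt passes is then determined. Define

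$$F(\mathbf w)=\begin{cases}\hat{\mathcal L}(T(\mathbf w),0)&\text{if }T(\mathbf w)\text{ passes},\\h(\mathbf w)&\text{otherwise.}\end{cases}$$

The function $h$ is a partial minimum of a convex function, so it is convex. Its oscillation is at most $2n$. Proposition 3 gives $|F-h|\le\delta$ everywhere.

Until it is interrupted, the actual run coincides with a run of the optimizer on $F$. Apply Lemma 2 with $\Lambda=2n+\delta$ and $\gamma=1/(10E)$. By Proposition 2 and a union bound, with probability at least $9/10$ the run on $F$ succeeds in every epoch. The last epoch is not interrupted, so its output satisfies

$$\mathcal L(T,0)\le\min h+Cm\delta+\delta+\zeta.$$

Resetting the positions in $B$ changes $\mathbf M\mathbf x$ by at most $2|B|\le4m$. Hence $\min h\le\mathcal L^*+4m$. Since $m=O(d\log^2(Nd))$, the gap is $O(m^2)=O(d^2\log^4(Nd))$.

There are $\tilde O(Nd)$ epochs. Each has $\tilde O(m^{4.5})$ evaluations, and each evaluation uses at most $N+1$ probes of expected cost $O(d)$. The total is $\tilde O(N^2d^{6.5})$. □

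## B CONTINUOUS PROMPTS OF LARGER RADIUS

When $r\ge\sqrt d+2$, the continuous prompt can cancel a token by itself, and no workspace is needed. In this appendix, set $\eta=c\epsilon^2/(nd)^2$ for a small absolute constant $c>0$.

### B.1 MEASURING A DIRECTION

Let $\boldsymbol\theta$ be the probe at $(T,\mathbf z)$, where $\|\mathbf z\|\le\sqrt d$. For a pair $(i,v)$, put $\mathbf u=\mathbf a_i(v)-\mathbf a_i(t_i)$ and

$$\psi(\mathbf w)=\mathcal L(T^{i\to v},\mathbf z+\mathbf w)-\mathcal L(T,\mathbf z)-\langle\boldsymbol\theta,\mathbf w\rangle,\qquad\|\mathbf w\|\le2.$$

This function is convex. By (5), $\psi\ge\langle\boldsymbol\theta,\mathbf u\rangle-\eta$ everywhere, while $\psi(-\mathbf u)=\langle\boldsymbol\theta,\mathbf u\rangle$. So its minimum is the slope of the token, with no curvature term.

Apply Lemma 2 in dimension $d$ with $\delta=\eta/(C'd)$ for a large constant $C'$. The smallest observed value is within $2\eta$ of $\langle\boldsymbol\theta,\mathbf u\rangle$. To *measure* $\boldsymbol\theta$ means to do this for all $(i,v)$, at a cost of $\tilde O(Nd^{4.5})$ queries.

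### B.2 PROOF OF THEOREM 2

**Algorithm.** Keep a list of measured directions $\boldsymbol\theta_1,\dots,\boldsymbol\theta_s$, initially empty, and let $\boldsymbol\Sigma=\eta^2\mathbf I+\sum_l\boldsymbol\theta_l\boldsymbol\theta_l^\top$. By convex programming, find $\hat{\mathbf M}$ with columns of norm at most 1 that matches all measurements to within $3\eta$. The true matrix $\mathbf M$ matches them to within $2\eta$.

Run the central-cut ellipsoid method in $\mathbb R^d$ from the ball of radius $n+1$. Stop when the volume is below that of a ball of radius $\eta$, which takes $O(d^2\log(n/\eta))$ steps. At a center $\mathbf c$, let $\mathbf y$ be its projection onto $\hat{\mathbf M}\mathcal X$.

- If $\|\mathbf c-\mathbf y\|>\eta$, keep the half-space $\{\mathbf w:\langle\mathbf c-\mathbf y,\mathbf w-\mathbf c\rangle\le0\}$.
- Otherwise use Lemma 4(b) to write $\mathbf y=\hat{\mathbf M}T+\mathbf z$ with $\|\mathbf z\|\le\sqrt d$, and let $\boldsymbol\theta$ be the probe at $(T,\mathbf z)$.
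  - If $\boldsymbol\theta^\top\boldsymbol\Sigma^{-1}\boldsymbol\theta>1$, measure $\boldsymbol\theta$, add it to the list, recompute $\hat{\mathbf M}$ and restart.
  - If not, keep $\{\mathbf w:\langle\boldsymbol\theta,\mathbf w-\mathbf c\rangle\le0\}$, or end the run if $\boldsymbol\theta=0$.

Return the probed pair with the smallest observed loss in the last run.

**Cost.** Each restart at least doubles $\det\boldsymbol\Sigma$. Thus $2^s\le(1+s/\eta^2)^d$, which gives $s=O(d\log(d/\eta))$. The query and time bounds follow. Choose $\gamma$ in Lemma 2 so that all measurements are correct with probability at least $9/10$, and assume that they are. If no $\hat{\mathbf M}$ exists, a measurement has failed and the algorithm stops.

**Accuracy.** Let $\mathbf x^*$ attain $\mathcal L^*$, and let $\mathbf y^*=\hat{\mathbf M}\mathbf x^*$ in the last run. Cuts of the first kind preserve the ball of radius $\eta$ about $\mathbf y^*$, because $\langle\mathbf c-\mathbf y,\mathbf y^*-\mathbf y\rangle\le0$. So at some step of the second kind, either a point of this ball is removed or $\boldsymbol\theta=0$. At that step,

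$$\langle\boldsymbol\theta,\mathbf y^*-\mathbf y\rangle\ge-2\eta.$$

Since $\boldsymbol\theta^\top\boldsymbol\Sigma^{-1}\boldsymbol\theta\le1$, we can write $\boldsymbol\theta=\sum_l\lambda_l\boldsymbol\theta_l+\mathbf b$ with $\|\boldsymbol\lambda\|\le1$ and $\|\mathbf b\|\le\eta$. The measurements give

$$|\langle\boldsymbol\theta_l,(\mathbf M-\hat{\mathbf M})(\mathbf e_{iv}-\mathbf e_{iv'})\rangle|\le10\eta\qquad\text{for all }l,i,v,v'.$$

Summing over positions and over $l$,

$$|\langle\boldsymbol\theta,(\mathbf M-\hat{\mathbf M})(\mathbf x^*-T)\rangle|\le10n\eta\sqrt s+4n\eta.$$

Finally, $\mathbf M\mathbf x^*-(\mathbf MT+\mathbf z)=(\mathbf M-\hat{\mathbf M})(\mathbf x^*-T)+(\mathbf y^*-\mathbf y)$. So (5) implies

$$\mathcal L^*\ge\mathcal L(T,\mathbf z)-10n\eta\sqrt s-4n\eta-3\eta.$$

As $s=O(d^2/\eta)$, the error is $O(nd\sqrt\eta)$, which is at most $\epsilon/2$ for small $c$. Selecting by observed loss costs a further $2\zeta\le\epsilon/2$. The bound on $\mathcal L(T,0)$ follows from $\|\mathbf z\|\le\sqrt d$. □

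## C TOKEN-ONLY ACCESS

Both lower bounds use the following observation. Suppose that, on a random instance, each fixed prompt has nonzero loss with probability at most $p$. Fix the randomness of an algorithm with $Q$ queries and answer all its queries by 0. This determines $Q+1$ prompts, including the output. With probability at least $1-(Q+1)p$ they all have loss 0, and then the true run is the same. So outputting a prompt of negative loss with probability $1/2$ requires $Q\ge1/(2p)-1$.

### C.1 PROOF OF THEOREM 3(a)

Choose distinct keywords $v_1,\dots,v_d$ uniformly at random. Set $\mathbf a_i(v_j)=\mathbf e_j$ for every $i$, and set all other features to zero. Let $g(\mathbf y)=-\min_jy_j$, which is convex and 1-Lipschitz.

The best text prompt has loss $-\lfloor n/d\rfloor$, and $\mathcal L^*=-n/d$. A prompt has loss 0 unless it contains every keyword. So we may take $p=\binom nd/\binom Kd\le(n/K)^d$. □

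### C.2 PROOF OF THEOREM 3(b)

We use smooth convex interpolation (Taylor et al., 2017). There are unit vectors $\mathbf u_1,\dots,\mathbf u_n\in\mathbb R^{d-1}$ with $|\langle\mathbf u_i,\mathbf u_j\rangle|\le1/(4t)$ for $i\ne j$. Indeed, for normalized random sign vectors, a given pair fails with probability at most $2e^{-(d-1)/(32t^2)}\le2/n^2$.

For $S\subseteq[n]$, define

$$\mathbf y_S=\sum_{i\in S}(\mathbf u_i,1),\qquad\boldsymbol\theta_S=\Big(2\sum_{i\in S}\mathbf u_i,\,-1\Big).$$

If $|S|\le t$, then $\langle\boldsymbol\theta_S,(\mathbf u_i,1)\rangle$ is at least $1/2$ for $i\in S$ and at most $-1/2$ for $i\notin S$. For $|S|,|S'|\le t$, this fact and the bound on inner products give

$$\langle\boldsymbol\theta_{S'},\mathbf y_S-\mathbf y_{S'}\rangle\le-\tfrac12|S\triangle S'|,\qquad\|\boldsymbol\theta_S-\boldsymbol\theta_{S'}\|^2\le6|S\triangle S'|,\qquad\|\boldsymbol\theta_S\|^2\le6t.$$

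Let

$$g_0(\mathbf w)=\max_{|S|\le t}\Big\{\langle\boldsymbol\theta_S,\mathbf w-\mathbf y_S\rangle+\frac{\|\boldsymbol\theta_S\|^2}{12}\Big\},\qquad g_1(\mathbf y)=\min_{\mathbf w}\big\{g_0(\mathbf w)+3\|\mathbf y-\mathbf w\|^2\big\}.$$

As a Moreau envelope, $g_1$ is convex, is $\sqrt{6t}$-Lipschitz, and has a 6-Lipschitz gradient.

Fix $|S|\le t$. Keeping only the piece $S$ of $g_0$ shows that $g_1(\mathbf y_S)\ge0$. Choosing $\mathbf w=\mathbf y_S-\boldsymbol\theta_S/6$ shows that

$$g_1(\mathbf y_S)\le\max_{|S'|\le t}\Big\{\langle\boldsymbol\theta_{S'},\mathbf y_S-\mathbf y_{S'}\rangle+\frac{\|\boldsymbol\theta_S-\boldsymbol\theta_{S'}\|^2}{12}\Big\}\le0.$$

So $g_1(\mathbf y_S)=0$. On the other hand,

$$g_1(\mathbf y_{[n]})\le g_0(\mathbf y_{[n]})\le-\frac{n-t}2+\frac t2\le-\frac n4.$$

Choose independent uniform tokens $v_1,\dots,v_n$. Set $\mathbf a_i(v_i)=(\mathbf u_i,1)/\sqrt2$, set all other features to zero, and let $g(\mathbf y)=g_1(\sqrt2\,\mathbf y)/\sqrt{12t}$. Then Assumption 1 holds, the gradient is 4-Lipschitz, and the best text prompt has loss at most $-n/(14\sqrt t)$. A prompt has loss 0 unless it matches more than $t$ hidden tokens. So we may take $p=\binom n{t+1}K^{-(t+1)}\le(n/K)^{t+1}$. □

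### C.3 PROOF OF THEOREM 3(c)

We group tokens by their behavior on a growing list of contexts, in the manner of Angluin (1987). Write $f(T)=\mathcal L(T,0)$, and in this subsection let $\eta=1/(3n)$. Partition the unit ball into $H$ cells of diameter at most $\eta/2$, where $H$ depends only on $n$ and $d$.

**Algorithm.** Keep a list $\mathcal C$ of prompts, starting with any one prompt, and compute the pseudometrics

$$D_i(v,v')=\max_{T\in\mathcal C}|f(T^{i\to v})-f(T^{i\to v'})|\le\|\mathbf a_i(v)-\mathbf a_i(v')\|.$$

In each round, choose a maximal set $\mathcal R_i$ of tokens whose pairwise $D_i$-distances exceed $\eta$. It has at most $H$ elements. Assign each token $v$ a representative $\pi_i(v)\in\mathcal R_i$ within distance $\eta$.

Query every prompt that has $t_i\notin\mathcal R_i$ at no more than $d$ positions. There are at most $(2H)^nK^d$ of these. If one of them satisfies

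$$|f(T)-f(T^{i\to\pi_i(t_i)})|>3\eta\quad\text{for some }i,\tag{9}$$

add it to $\mathcal C$ and start a new round. Otherwise return the best queried prompt.

**Cost.** After (9) occurs, any two tokens at position $i$ whose features lie in the cells of $t_i$ and $\pi_i(t_i)$, respectively, have $D_i$-distance above $2\eta$. They can never again be a token and its representative. So there are at most $nH^2+1$ rounds, each with at most $(2H)^nK^d+nK$ queries.

**Accuracy.** Let $T^*$ be a best text prompt. In the last round, put $t_i^\circ=\pi_i(t_i^*)$ and $\mathbf u_i=\mathbf a_i(t_i^*)-\mathbf a_i(t_i^\circ)$. Minimize $\sum_i\lambda_i$ subject to $\boldsymbol\lambda\ge0$ and $\sum_i\lambda_i\mathbf u_i=\sum_i\mathbf u_i$. A basic optimal solution has support $S$ with $|S|\le d$, and $\sum_i\lambda_i\le n$.

Let $T$ agree with $T^*$ on $S$ and with $T^\circ$ elsewhere. This prompt was queried. Let $\boldsymbol\xi$ be a subgradient of $g$ at $\mathbf MT$. Since (9) fails, for $i\in S$ we have

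$$\langle\boldsymbol\xi,\mathbf u_i\rangle\ge f(T)-f(T^{i\to t_i^\circ})\ge-3\eta.$$

Since $\mathbf M(T^*-T)=\sum_{i\in S}(\lambda_i-1)\mathbf u_i$ and $\|\mathbf u_i\|\le2$,

$$f(T^*)\ge f(T)+\sum_{i\in S}(\lambda_i-1)\langle\boldsymbol\xi,\mathbf u_i\rangle\ge f(T)-3\eta n-2d=f(T)-(2d+1).$$

Finally, if $n\ge d(2d+2)$, then $2d+1<\lfloor n/d\rfloor$, so part (a) gives the matching lower bound. □
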